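# Decision Trees for Mining Data Streams Based on a Finite-Sample Gaussian Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Gaussian Decision Tree of Rutkowski, Jaworski, Pietruczuk and Duda splits a node when a difference of information gains exceeds a normal quantile times a worst-case standard error. Its guarantee is approximate and covers two classes with restricted frequencies. We give a criterion whose error probability is provably at most $\delta$ for every i.i.d. sample of size $n\ge100$, any number of classes and any finite list of candidate splits fixed in advance. Its leading term is the quantile $z_{(1-\delta/2)}$ times the observed standard error. The number of candidates enters only an explicit correction, of order $1/n$ up to logarithms. Near a nondegenerate tie of two candidates on a finite domain, the criterion has asymptotically the largest worst-case power among all valid rules. For two classes, two binary candidates and $1/n\le\delta\le1/2$, we also show that the smallest valid correction has order $\ln(1/\delta)\ln n/n$. In that setting our explicit correction is within a factor $O(\sqrt{\ln n})$ of the smallest one.

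**Index Terms**—Data stream, decision trees, information gain, Gaussian approximation, Stein's method

## 1 Introduction

A decision tree grown from a data stream chooses each split after seeing finitely many elements. It needs a criterion telling it when the split that looks best is also best for the distribution behind the stream. Too low a threshold produces wrong splits, and too high a threshold delays the growth of the tree.

Rutkowski, Jaworski, Pietruczuk and Duda [13] treated two classes with frequencies in $(th,1-th)$. Their Theorem 1 prefers attribute $a^x$ to $a^y$ when the sample information gains, in bits, satisfy

$$\bar g_x-\bar g_y>z_{(1-\delta)}\sqrt{2Q(C)/n}.\tag{1}$$

Here $z_{(1-\delta)}$ is a standard normal quantile, $C=(1-th)/th$, and $Q(C)$ is a variance bound which diverges as $th\to0$. The argument replaces the distribution of the gains by a normal one and does not estimate the resulting error. Our results for i.i.d. streams are the following.

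i) Theorem 1 gives a criterion with a normal quantile and a guarantee for every $n\ge100$. It allows any number of classes, has no parameter $th$, and uses the observed variance in place of $2Q(C)$. It certifies the winner against all candidates at once, with a quantile that does not depend on their number.

ii) Theorem 2 shows that, near a nondegenerate tie of two candidates on a finite domain, no valid rule has asymptotically larger worst-case power.

iii) Theorem 3 determines the order of the correction that this Gaussian criterion requires for two classes and two binary candidates. Without a correction, its worst-case error probability tends to one.

We now fix the notation. Logarithms are natural unless a base is shown. A node receives i.i.d. elements $\xi_i=(x_i,k_i)$, $i=1,\dots,n$, with attribute vector $x_i$ and class $k_i\in\{1,\dots,K\}$. A *candidate* $s$ maps attribute vectors to $b\ge2$ branches. In a binary tree it is an attribute together with a partition of its values. The list of $M\ge2$ candidates is fixed before the sample is seen.

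Let $p_s(k|v)$ be the probability of class $k$ in branch $v$ of $s$, and put $p_s(\xi)=p_s(k|s(x))$. Bars denote sample quantities. With $Ent$ the class entropy, the information gains are

$$g_s=Ent+E\ln p_s(\xi),\qquad \bar g_s=\overline{Ent}+\frac1n\sum_{i=1}^n\ln\bar p_s(\xi_i).$$

The observed variance of a pair of candidates is

$$\bar\sigma_{st}^2=\frac1n\sum_{i=1}^n\left(\ln\frac{\bar p_s(\xi_i)}{\bar p_t(\xi_i)}\right)^2-(\bar g_s-\bar g_t)^2.\tag{2}$$

We call $s$ *wrong* if $g_s\le g_t$ for some $t\ne s$. As in [13], the aim is to certify a strict inequality.

Section 2 discusses earlier work. Section 3 contains the theorems, their proofs and two examples. Section 4 gives the algorithm, Section 5 compares thresholds numerically, and Section 6 concludes.

## 2 Related Works

a) Domingos and Hulten [5] based their criterion on Hoeffding's inequality, although information gain is not an average of independent terms. McDiarmid's inequality was used instead in [14]. De Rosa and Cesa-Bianchi [4] also controlled the bias. For $K=b=2$, Theorem 1 of the preprint version of [4] and a union bound give the threshold

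$$4\ln n\sqrt{\frac2n\ln\frac{4M}{\delta}}+\frac8n.\tag{3}$$

The recent Gini criterion of [12] also has $\ln M$ in its leading term. Amoukou, Mishra and Veloso [2] address a complementary issue, data-dependent stopping, by anytime-valid inference.

b) Normal approximations were proposed by Jin and Agrawal [8] and developed in [13]. They can fail for finite $n$. If an attribute is independent of the class and has far more than $n^2$ equally likely values, then with high probability one of its partitions separates the sample perfectly. Criterion (1) then prefers it to a weakly informative rival. The ratio $\sqrt n(\bar g_s-\bar g_t)/\bar\sigma_{st}$ is Vuong's statistic [18]. Shi [15] showed that its normal approximation is not uniform and gave an asymptotic repair.

c) The idea that a winner can be verified by unadjusted two-sided tests comes from Gutmann and Maymin [6]. Hung and Fithian [7] extended it to a class of exponential families. Sood [16] proved it for Gaussian vectors with an arbitrary known covariance, using the Mills ratio. This is the result closest to our Lemma 1, but sample gains are not Gaussian and their covariance is unknown. Variance-adaptive finite-sample thresholds for bounded means are studied in [19].

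Our proof combines the idea in c) with Stein's exchangeable pairs [17] and with the one-sided increments familiar from the Efron–Stein inequality [3]. To our knowledge, no earlier criterion for information gain has both a finite-sample guarantee and the leading term obtained here.

## 3 Main Result

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\Psi=1-\Phi$. For $\delta\in(0,1)$ put

$$z=z_{(1-\delta/2)},\qquad L=\ln\frac{n^2M^2}{\delta},$$

$$\rho_0=z^2(2+\ln n)+4L+6bK,\qquad \rho=10(1+z)\sqrt L\,\ln n+\rho_0.\tag{4}$$

Since $2\Psi(z)\le e^{-z^2/2}$, we have $z^2\le2\ln(1/\delta)\le2L$.

We need two elementary facts. First, if $U$ is a sum of independent variables with values in $[0,H^2]$, then for $x\ge0$

$$P(\sqrt U>\sqrt{EU}+Hx)\le e^{-2x^2},\qquad P(\sqrt U<\sqrt{EU}-Hx)\le e^{-x^2}.\tag{5}$$

Indeed, the Chernoff exponent at level $y^2EU$ is $(2y^2\ln y-y^2+1)EU/H^2$. By $y\ln y\ge y-1$, the bracket is at least $2(y-1)^2$ for $y\ge1$ and at least $(y-1)^2$ for $y\le1$.

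Second, the Mills ratio $m(y)=\Psi(y)/\varphi(y)=\int_0^\infty e^{-yw-w^2/2}dw$ is positive and decreasing on $\mathbb R$, and $m'=ym-1$. Hence $m''=m+ym'$. The Cauchy–Schwarz inequality gives $(m')^2\le mm''$. For $y\ge0$ it follows that

$$ym+|m'|=1,\qquad m''\le m,\qquad |m'|\le m,\qquad \max\{y,3/4\}\le 1/m\le y+1.\tag{6}$$

The key lemma compares the probability of winning by a Gaussian margin with the probability of winning by a bounded one.

**Lemma 1:** Let each of the functions $f_1,\dots,f_J$ take values in an interval of length $H>0$, and let $Ef_1(\xi)\le0$. Write $\sigma_j^2=\operatorname{Var}f_j(\xi)$ and $X_j=\sum_if_j(\xi_i)$. For $u>0$ put $\alpha=2\Psi(u)$ and

$$a_j=\sqrt n\,\sigma_j+H\big(u+1+\sqrt{L/2}\big),\qquad c=u+1+\sqrt{L/2}+\sqrt L,\qquad r=(1+2c)H.$$

If $W$ is the event that $X_j>2H$ for all $j$, then

$$P(X_j\ge ua_j+r\text{ for all }j)\le\alpha P(W)+(n+1)(J+1)e^{-L}.\tag{7}$$

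*Proof:* Define

$$F=\min_j\frac{X_j-r}{a_j},\qquad Y=\frac{X_1-r}{a_1}\ge F,\qquad \kappa=\frac H{a_1}.$$

Let $\chi(y)=1/(2\Psi(y))$ on $[0,u]$, extended by $1$ to the left and by $1/\alpha$ to the right. Then $\chi$ is nondecreasing and $m\chi'\le\chi$ almost everywhere. By (6), $\ln\chi$ is $(u+1)$-Lipschitz.

*Resampling.* A superscript $i$ means that $\xi_i$ has been replaced by an independent copy $\xi_i'$, and $E'$ is expectation over the copies only. Put

$$D_{ji}=f_j(\xi_i')-f_j(\xi_i),\qquad U_j=\sum_iE'(D_{ji})_+^2.$$

The terms of $U_j$ are independent and lie in $[0,H^2]$. Each has mean $\sigma_j^2$, because $D_{ji}$ is symmetric. By (5) there is an event $\mathcal G$, with $P(\mathcal G^c)\le(J+1)e^{-L}$, on which $\sqrt{U_j}\le a_j-(u+1)H$ for all $j$ and $\sqrt{U_1}\ge a_1-cH$. Therefore on $\mathcal G$

$$\frac{\sqrt{U_j}}{a_j}\le e^{-(u+1)H/a_j},\qquad 1-2c\kappa\le\frac{U_1}{a_1^2}\le1.\tag{8}$$

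Let $G=m(Y)(\chi(F)-1)$, which is bounded and nonnegative. Exchanging $\xi_i$ and $\xi_i'$ gives

$$E[X_1G]\le E[(X_1-EX_1)G]=\frac12\sum_iE[D_{1i}(G^i-G)]=\sum_iE[(D_{1i})_+(G^i-G)].$$

We substitute

$$G^i-G=(\chi(F)-1)(m(Y^i)-m(Y))+m(Y^i)(\chi(F^i)-\chi(F))$$

and divide by $a_1$. The result is

$$E[(\chi(F)-1)A]\le EB,\tag{9}$$

where

$$A=\frac{X_1}{a_1}m(Y)+\frac1{a_1}\sum_iE'\big[(D_{1i})_+(m(Y)-m(Y^i))\big],$$

$$B=\frac1{a_1}\sum_iE'\big[(D_{1i})_+\,m(Y^i)(\chi(F^i)-\chi(F))\big].$$

*Lower bound for $A$.* Only the event $F>0$ contributes to the left side of (9). There $Y>0$ and $A\ge0$. For $0\le d\le\kappa$, Taylor's theorem and (6) give $m(Y)-m(Y+d)\ge d(|m'(Y)|-\kappa m(Y))$. Thus on $\{F>0\}\cap\mathcal G$, by (8) and (6),

$$A\ge\big(Y+(1+2c)\kappa\big)m(Y)+(1-2c\kappa)|m'(Y)|-\kappa m(Y)\ge Ym(Y)+|m'(Y)|=1.$$

*Upper bound for $B$.* An integrand in $B$ can be positive only if $F^i>F$, $F^i>0$ and $F<u$. The condition $F^i>0$ implies $X_j>r-H\ge2H$ for all $j$, so $W$ holds.

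Let $j$ attain the minimum in $F$. This index depends only on the original sample, and $F^i\le F+D_{ji}/a_j$. If $F^i>F$, then, since $Y^i\ge F^i$,

$$m(Y^i)(\chi(F^i)-\chi(F))\le\int_F^{F^i}m(y)\chi'(y)\,dy\le\chi\Big(F+\frac H{a_j}\Big)\frac{(D_{ji})_+}{a_j}.$$

The Cauchy–Schwarz inequality now yields

$$B\le\mathbf 1_{W\cap\{F<u\}}\;\chi\Big(F+\frac H{a_j}\Big)\frac{\sqrt{U_1U_j}}{a_1a_j}.$$

On $\mathcal G$ this is at most $\mathbf 1_{W\cap\{F<u\}}\chi(F)$, by (8) and the Lipschitz property of $\ln\chi$. Outside $\mathcal G$ it is at most $n/\alpha$, since $U_j\le nH^2$ and $a_j\ge H$ for every $j$.

*Conclusion.* Inserting both bounds into (9), and using $\chi\le1/\alpha$, we get

$$E[\chi(F)-1]\le E[\chi(F)\mathbf 1_{W\cap\{F<u\}}]+\frac{n+1}\alpha P(\mathcal G^c).$$

Since $\{F>0\}\subset W$, the left side equals

$$\frac{P(F\ge u)}\alpha+E[\chi(F)\mathbf 1_{W\cap\{F<u\}}]-P(W).$$

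Cancelling the common term proves (7). □

The next lemma reduces information gains to bounded sums, without assuming a lower bound on any probability.

**Lemma 2:** Let $n\ge100$ and $H=2\ln n$. There are functions $f_{st}=-f_{ts}$, not depending on the sample, with mean $g_s-g_t$ and values in an interval of length $H$, for which the following holds. Let $X_{st}=\sum_if_{st}(\xi_i)$, and let $\tilde\sigma_{st}^2$ be the sample variance of $f_{st}$ with divisor $n$. With probability at least $1-\delta/n^2$, for all $s\ne t$,

$$n(\bar g_s-\bar g_t)-z\sqrt n\,\bar\sigma_{st}\le X_{st}-z\sqrt n\,\tilde\sigma_{st}+\rho_0.\tag{10}$$

*Proof:* Put $q_s=\max\{p_s,1/n\}$ and $\beta_s=E\ln(q_s(\xi)/p_s(\xi))$. From $p\ln(q/p)\le q-p$ we get $0\le\beta_s\le K/n$. The functions

$$f_{st}=(\ln q_s-\beta_s)-(\ln q_t-\beta_t)$$

have the required means and ranges.

Let $\Lambda_s$ be $n$ times the Kullback–Leibler divergence of the empirical law of $(s(x),k)$ from its true law. Agrawal [1, Theorem I.3] proved that on an alphabet of size $d$ such a variable satisfies $Ee^{\lambda\Lambda_s}\le(1-\lambda)^{-(d-1)}$ for $0\le\lambda<1$. Take $\lambda=1/2$ and $d\le bK$, and apply Markov's inequality. With probability at least $1-Me^{-L}\ge1-\delta/n^2$, every $s$ satisfies $\Lambda_s\le2L+2bK\ln2$. Then

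$$\Lambda_s+2K\le\Gamma:=2L+3bK.$$

Let $w_{si}=\ln(\bar p_s(\xi_i)/q_s(\xi_i))\le\ln n$ and $R_s=\sum_iw_{si}$. The chain rule for the divergence and $q_s\ge p_s$ give $R_s\le\Lambda_s$. If branch $v$ contains $n_v$ elements, then

$$\sum_ie^{-w_{si}}\le\sum_vn_v\sum_kq_s(k|v)\le n+K.$$

Consequently

$$0\le\sum_i(w_{si}-1+e^{-w_{si}})\le R_s+K\le\Gamma.\tag{11}$$

In particular $R_t\ge-K$ for every $t$, so

$$n(\bar g_s-\bar g_t)=X_{st}+n(\beta_s-\beta_t)+R_s-R_t\le X_{st}+\Gamma.\tag{12}$$

Every real $w$ satisfies $w^2\le(2+w_+)(w-1+e^{-w})$. For $w\le0$ this follows from the exponential series. For $w\ge0$ the difference of the two sides is $w-2+(2+w)e^{-w}$, which vanishes at zero and is nondecreasing. Hence (11) gives $\sum_iw_{si}^2\le(2+\ln n)\Gamma$. By the triangle inequality for centered vectors,

$$z\sqrt n\,(\tilde\sigma_{st}-\bar\sigma_{st})\le2z\sqrt{(2+\ln n)\Gamma}\le z^2(2+\ln n)+\Gamma.$$

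Adding this to (12) proves (10). □

**Theorem 1:** Let $n\ge100$ and $\delta\in(0,1)$, let the elements be i.i.d., and let the $M$ candidates be fixed in advance. Accept $s$ if

$$\bar g_s-\bar g_t>z_{(1-\delta/2)}\frac{\bar\sigma_{st}}{\sqrt n}+\frac\rho n\qquad\text{for all }t\ne s,\tag{13}$$

with $\rho$ given by (4). Then, for every distribution of the elements:

(a) the probability that some wrong candidate is accepted is at most $\delta$;

(b) each particular wrong candidate is accepted with probability at most $\delta/2$.

*Proof:* We use the functions of Lemma 2, with true variances $\sigma_{st}^2$. Put $u=z+n^{-1/2}$. Since $-(\ln\Psi)'=1/m\ge3/4$ on $[0,\infty)$,

$$\alpha=2\Psi(u)\le\delta e^{-3/(4\sqrt n)}\le\delta-\frac\delta{2\sqrt n}.\tag{14}$$

By Maurer and Pontil [11, Theorem 10], i.i.d. variables in an interval of length $H$ satisfy $\sqrt{n-1}\,\sigma\le\sqrt n\,\tilde\sigma+H\sqrt{2L}$ with probability at least $1-e^{-L}$. Also $\sigma,\tilde\sigma\le H/2$. Hence, with probability at least $1-\delta/n^2$, all pairs satisfy

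$$\sqrt n\,\sigma_{st}\le\sqrt n\,\tilde\sigma_{st}+H(\sqrt{2L}+0.03).$$

On this event the constants $a_{st}$ and $r$ of Lemma 1 obey

$$ua_{st}+r\le z\sqrt n\,\tilde\sigma_{st}+H\big[u(u+3.03+2.13\sqrt L)+3.5+3.42\sqrt L\big].$$

We have $\sqrt L\ge3.25$ and $u\le z+0.1\le\sqrt{2L}+0.1$. The square bracket is therefore at most

$$4.6(z+0.1)\sqrt L+4.5\sqrt L\le5(1+z)\sqrt L=(\rho-\rho_0)/H.$$

Together with (10), this shows that outside one event of probability at most $2\delta/n^2$, acceptance of any $s$ implies

$$\mathcal E_s=\{X_{st}\ge ua_{st}+r\text{ for all }t\ne s\}.$$

If $s$ is wrong, one of the $M-1$ functions $f_{st}$ has nonpositive mean. Lemma 1 then gives

$$P(\mathcal E_s)\le\alpha P(W_s)+(n+1)Me^{-L},\qquad W_s=\{X_{st}>2H\text{ for all }t\ne s\}.$$

The events $W_s$ are disjoint, because $X_{st}=-X_{ts}$. Summing over wrong candidates and using (14), we bound the probability in (a) by

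$$\alpha+\frac{(n+3)\delta}{n^2}\le\alpha+\frac\delta{4\sqrt n}\le\delta.$$

For (b) it suffices to show $P(W_s)\le1/2$, since $\alpha/2+\delta/(4\sqrt n)\le\delta/2$. Choose $t$ with $EX_{st}\le0$. The case $\sigma_{st}=0$ is trivial, so put $x=2H/(\sqrt n\,\sigma_{st})$. If $x\ge1$, Cantelli's inequality gives $P(X_{st}>2H)\le1/(1+x^2)\le1/2$. If $x<1$, the i.i.d. Berry–Esseen inequality, which holds with constant $1/2$ [10], gives

$$P(X_{st}>2H)\le\Psi(x)+\frac x4\le\frac12-\frac x3+\frac x4\le\frac12.\qquad\square$$

*Remark 1:* For one ordered pair fixed in advance and $\delta<1/2$, apply (b) with $M=2$ and $2\delta$ in place of $\delta$. This gives a finite-sample test with the same quantile $z_{(1-\delta)}$ as (1).

*Remark 2:* Criterion (13) certifies both the attribute and its partition. To certify only the attribute, one may require (13) only against candidates of other attributes. If each attribute has at most $v$ candidates, at most $v$ of the corresponding events $W_s$ occur together. The same proof then bounds the error probability by $v\delta$.

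We next show, by the classical Neyman–Pearson argument, that the leading term of (13) cannot be improved. Fix $\delta$, the candidates and a strictly positive distribution $P_0$ on a finite domain. Suppose that $g_1=g_2>g_t$ for all $t\ge3$, and that $h=\ln(p_1/p_2)$ has variance $\sigma^2>0$ under $P_0$. We call this a *nondegenerate tie*. For large $n$ define

$$P_\theta(\xi)=\Big(1+\frac{\theta h(\xi)}{\sigma\sqrt n}\Big)P_0(\xi).$$

The gradient of $g_1-g_2$ at $P_0$ is $h$, so $g_1-g_2=\theta\sigma/\sqrt n+O(1/n)$ under $P_\theta$.

**Theorem 2:** Let $P_0$ be a nondegenerate tie and $\theta>0$. Consider any sequence of rules which use $n$ elements, accept at most one candidate, and accept a wrong one with probability at most $\delta$ under $P_0$. Then

$$\limsup_{n\to\infty}\,\min\{P_\theta(\text{accept }1),\,P_{-\theta}(\text{accept }2)\}\le\Phi(\theta-z).$$

For criterion (13), both probabilities converge to $\Phi(\theta-z)$.

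*Proof:* Let $R_\pm$ be the likelihood ratio of the sample under $P_{\pm\theta}$ with respect to $P_0$. By Taylor's theorem and the Central Limit Theorem, under $P_0$ each $R_\pm$ converges in law to $e^{\theta Z-\theta^2/2}$, with $Z$ standard normal. Also $E_0R_\pm^2=(1+\theta^2/n)^n\le e^{\theta^2}$, which gives uniform integrability. With $\lambda=e^{\theta z-\theta^2/2}$ it follows that

$$E_0(R_\pm-\lambda)_+\to\Phi(\theta-z)-\lambda\delta/2.$$

Both candidates are wrong under $P_0$, so one of them is accepted there with probability at most $\delta/2$. Under the corresponding alternative it is accepted with probability at most $\lambda\delta/2+E_0(R_\pm-\lambda)_+$. This proves the bound.

Under $P_{\pm\theta}$, the delta method shows that $\sqrt n(\bar g_1-\bar g_2)$ converges in law to $N(\pm\theta\sigma,\sigma^2)$. Moreover $\bar\sigma_{12}\to\sigma$ in probability and $\rho/\sqrt n\to0$. The comparisons with $t\ge3$ succeed with probability tending to one. This proves the last assertion. □

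It remains to examine the correction. Let $K=b=M=2$. Denote by $\rho^*(n,\delta)$ the infimum of the nonnegative numbers which can replace $\rho$ in (13) while keeping Theorem 1(a) true for every distribution and every pair of candidates.

**Theorem 3:** Let $K=b=M=2$. There is an absolute constant $C_1$ such that, as $n\to\infty$ and uniformly in $1/n\le\delta\le1/2$,

$$(1-o(1))\ln\frac1\delta\,\ln n\le\rho^*(n,\delta)\le C_1\ln\frac1\delta\,\ln n.\tag{15}$$

If $\delta$ is fixed and $\rho$ is replaced by any sequence of order $o(\ln n)$, the worst-case error probability tends to one.

*Proof:* *Lower bound.* Fix $0<c<c'<1$. Put $\gamma=c'\ln(1/\delta)$, $w=\gamma/n$ and $\nu=w\log_2(1/(4w))$. Consider the following distribution.

| Branch of $s$ | Branch of $t$ | Class | Probability |
|---|---|---|---|
| left | left | 1 | $1/2-\nu-w$ |
| left | right | 1 | $\nu$ |
| left | right | 2 | $w$ |
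| right | right | 1 | $1/4$ |
| right | right | 2 | $1/4$ |

The weighted entropy after $s$ exceeds $w\ln(1/(2w))+\frac12\ln2=(\frac12+\nu+w)\ln2$. The weighted entropy after $t$ is at most this number. Hence $g_s<g_t$.

The third row is absent from the sample with probability $(1-w)^n=(1-o(1))e^{-\gamma}$. Condition on this event, and let $N,N_1,N_2$ count the second, fourth and fifth rows. The following estimates hold in probability, uniformly in $\delta$. By Chebyshev's inequality, $N\sim\gamma\log_2n$ and $N_1,N_2\sim n/4$. Both left branches are pure, so

$$n(\bar g_s-\bar g_t)=\int_0^N\ln\frac{N_1+N_2+x}{N_1+x}\,dx\sim\gamma\ln n.$$

The logarithm in (2) is zero on the first row, $O(1)$ on the second and $O(N/n)$ on the last two. Thus $n\bar\sigma_{st}^2=O(N)$. Since $z^2=O(\gamma)$, we get $z\sqrt n\,\bar\sigma_{st}=O(\gamma\sqrt{\ln n})$.

It follows that, with $c\ln(1/\delta)\ln n$ in place of $\rho$, candidate $s$ is accepted with probability at least $(1-o(1))\delta^{c'}$. This exceeds $\delta$ for large $n$, because $\delta^{c'-1}\ge2^{1-c'}$. Letting $c\to1$ proves the lower bound. For fixed $\delta$ and a correction of order $o(\ln n)$, the argument works with every fixed $\gamma>0$. Letting $\gamma\to0$ proves the last assertion.

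*Upper bound.* Let $f$ have mean zero, variance $\sigma^2$ and values in an interval of length $H$. The case $\sigma=0$ is trivial in what follows. Otherwise put

$$X=\sum_if(\xi_i),\qquad V^2=\sum_if(\xi_i)^2,\qquad \kappa=\frac H{\sigma\sqrt n}\ge\frac2{\sqrt n},\qquad y=1+z.$$

We use the bounded i.i.d. case of a theorem of Jing, Shao and Wang [9, Theorem 2.1]. For an absolute constant $A_0\ge1$,

$$P(X\ge xV)\le\Psi(x)e^{A_0(1+x)^3\kappa}\qquad\text{if }x\ge0\text{ and }(1+x)\kappa\le1/A_0.\tag{16}$$

Set $C_2=162A_0+6$. We claim that

$$P\big(X>z\sqrt n\,\tilde\sigma+(2C_2+2)y^2H\big)\le\frac\delta2-\frac\delta{n^2}.\tag{17}$$

Apply (17) to $f_{st}-Ef_{st}$ for each wrong $s$, and use Lemma 2. This gives $\rho^*\le(4C_2+4)y^2\ln n+\rho_0=O(\ln(1/\delta)\ln n)$, so it suffices to prove the claim.

We have $\sqrt n\,\tilde\sigma\ge V-|X|/\sqrt n$, $V\le H\sqrt n$ and $z\le\sqrt n$. The event in (17) thus implies $(1+z/\sqrt n)X>zV+(2C_2+2)y^2H$, and hence

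$$X>zV+C_2y^2H.\tag{18}$$

Note also that $e^{-4y^2}\le\varphi(y)/2\le\Psi(z)/2=\delta/4$.

If $C_2y\kappa\ge4$, Bernstein's inequality gives $P(X>C_2y^2H)\le e^{-4y^2}\le\delta/4$, which proves (17).

If $C_2y\kappa<4$, put $d=C_2y^2\kappa/2<2y$. Then (18) implies that $V>2\sigma\sqrt n$ or $X\ge(z+d)V$. By (5) and $1/\kappa\ge2y$, the first event has probability at most $e^{-2/\kappa^2}\le\kappa^2e^{-4y^2}\le\kappa^2\delta/4$. Since $(1+z+d)\kappa\le3y\kappa\le1/A_0$, (16) applies to the second event. By (6), $1/m\ge y/3$ on $[z,\infty)$, so its probability is at most

$$\Psi(z)\exp\big(-dy/3+27A_0y^3\kappa\big)\le\frac\delta2e^{-\kappa}.$$

As $\kappa\le1/2$, the two bounds add up to at most $(\delta/2)(1-\kappa/2)\le\delta/2-\delta/(2\sqrt n)$. This proves (17). □

In the setting of Theorem 3, the explicit value (4) exceeds $\rho^*$ by a factor $O\big(\sqrt{\ln n/\ln(1/\delta)}\big)$. We have not proved that this factor can be removed for $M\ge3$.

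**EXAMPLE 1**

Let $K=2$ and $\delta=th=0.05$. In any branch, the smaller class fraction $p$ satisfies $p\ln^2p\le4/e^2$, and the larger one satisfies $p\ln^2p\le(\ln^22)/2$. Since $\ln\bar p_s$ and $\ln\bar p_t$ are both nonpositive,

$$\bar\sigma_{st}^2\le8/e^2+\ln^22<1.251^2.$$

The leading term of (13) is therefore below $2.453/\sqrt n$ for every sample. In (1) we have $Q(19)\approx8.602$, and the threshold in natural units is about $4.729/\sqrt n$. For fixed $M$, as the gap tends to zero, (13) thus needs at least 3.7 times fewer elements to certify it. If $\bar\sigma_{st}=0.5$, the factor is about 23.

**EXAMPLE 2**

Let $\delta=0.05$. A union bound over $M-1$ one-sided normal tests would use the quantile $3.29$ for $M=100$ and $5.33$ for $M=10^6$. Criterion (13) uses $1.96$ in both cases. To first order this divides the required sample size by $2.8$ and $7.4$, respectively.

## 4 The Corrected Gaussian Decision Tree Algorithm

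Theorem 1 concerns one sample size, whereas a tree tests its leaves repeatedly. Table 1 therefore divides $\delta$ among the leaves and among geometrically spaced tests.

**Table 1: The corrected Gaussian Decision Tree**

1. Start with a single leaf. Number the leaves $q=1,2,\dots$ in order of creation.
2. When a leaf is created, fix its candidates and set its counts to zero.
3. Route each element to its leaf. For every pair $s,t$, update the count of $(s(x),t(x),k)$.
4. When leaf $q$ has at least two candidates and has received $100\cdot2^{j-1}$ elements, $j=1,2,\dots$, test (13) at level $\delta_{qj}=\delta/(q(q+1)j(j+1))$.
5. If a candidate is accepted, split the leaf with it.

**Corollary 1:** On an i.i.d. stream, with probability at least $1-\delta$, every split ever made uses the unique best candidate of its node. Every leaf of positive probability that has at least two candidates and a unique best one is almost surely split eventually.

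*Proof:* Given the history up to the creation of a leaf, the later elements falling in its region are i.i.d. Theorem 1 applies to each test, and $\sum_{q,j}\delta_{qj}=\delta$. For a fixed leaf, $z^2=O(\ln\ln n)$, $L=O(\ln n)$ and $\bar\sigma_{st}\le\ln n$, so the thresholds tend to zero. The sample gains converge almost surely to the true ones, which gives the second claim. □

The pair counts require $O(M^2b^2K)$ memory per leaf. One may instead replace $\bar\sigma_{st}$ by the sum of the sample standard deviations of $\ln\bar p_s$ and $\ln\bar p_t$. This needs only the $O(MbK)$ ordinary counts. It can only raise the threshold, so Theorem 1 and Corollary 1 remain true, although the optimality in Theorem 2 may be lost. Splits forced by a tie-breaking rule are not covered by the guarantee.

## 5 Numerical Results

Table 2 evaluates the thresholds for one test, in natural units, with $K=b=2$, $M=100$ and $\delta=th=0.05$. The entries are values of the formulas, and no simulation is involved. The last column uses the bound from Example 1.

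**Table 2: Thresholds for the difference of gains**

| $n$ | (3), proved | (1), approximate | (13), $\bar\sigma_{st}=0.5$ | (13), $\bar\sigma_{st}=1.251$ |
|---|---|---|---|---|
| $10^5$ | 0.62 | 0.015 | 0.025 | 0.030 |
| $10^6$ | 0.23 | 0.0047 | 0.0038 | 0.0053 |
| $10^7$ | 0.086 | 0.0015 | 0.00066 | 0.0011 |
| $10^8$ | 0.031 | 0.00047 | 0.00014 | 0.00029 |

Throughout the table, the new threshold is at least 20 times smaller than the finite-sample threshold (3). At $n=10^5$ the correction dominates, and (13) is more cautious than the approximate rule (1). At $n=10^7$ and $n=10^8$ it is smaller than (1) for every sample.

## 6 Conclusions

For i.i.d. data and a finite list of candidates, the Gaussian split criterion can be given a finite-sample guarantee without restricting the number or the frequencies of the classes. Its leading term uses the observed variance and a quantile independent of the number of candidates. On a finite domain, this term is asymptotically optimal near a nondegenerate tie. For two classes, two binary candidates and $1/n\le\delta\le1/2$, the necessary correction has order $\ln(1/\delta)\ln n/n$. Its exact order for more candidates remains open.

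## References

[1] R. Agrawal, "Finite-sample concentration of the multinomial in relative entropy", IEEE Trans. Information Theory, vol. 66, no. 10, pp. 6297-6302, 2020.

[2] S.I. Amoukou, S. Mishra and M. Veloso, "Correcting split selection in online decision trees via anytime-valid inference", arXiv:2605.31239, 2026.

[3] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[4] R. De Rosa and N. Cesa-Bianchi, "Confidence decision trees via online and active learning for streaming data", J. Artificial Intelligence Research, vol. 60, pp. 1031-1055, 2017. Preprint version by R. De Rosa, arXiv:1604.03278.

[5] P. Domingos and G. Hulten, "Mining high-speed data streams", Proc. 6th ACM SIGKDD, pp. 71-80, 2000.

[6] S. Gutmann and Z. Maymin, "Is the selected population the best?", Annals of Statistics, vol. 15, no. 1, pp. 456-461, 1987.

[7] K. Hung and W. Fithian, "Rank verification for exponential families", Annals of Statistics, vol. 47, no. 2, pp. 758-782, 2019.

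[8] R. Jin and G. Agrawal, "Efficient decision tree construction on streaming data", Proc. 9th ACM SIGKDD, 2003.

[9] B.-Y. Jing, Q.-M. Shao and Q. Wang, "Self-normalized Cramér-type large deviations for independent random variables", Annals of Probability, vol. 31, no. 4, pp. 2167-2215, 2003.

[10] V. Korolev and I. Shevtsova, "An improvement of the Berry–Esseen inequality with applications to Poisson and mixed Poisson random sums", Scandinavian Actuarial Journal, no. 2, pp. 81-105, 2012.

[11] A. Maurer and M. Pontil, "Empirical Bernstein bounds and sample variance penalization", Proc. COLT, 2009.

[12] P.-H. Pham et al., "MIST: Reliable streaming decision trees for online class-incremental learning via McDiarmid bound", arXiv:2605.11617, 2026.

[13] L. Rutkowski, M. Jaworski, L. Pietruczuk and P. Duda, "Decision trees for mining data streams based on the Gaussian approximation", IEEE Trans. Knowledge and Data Engineering, vol. 26, no. 1, pp. 108-119, 2014.

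[14] L. Rutkowski, L. Pietruczuk, P. Duda and M. Jaworski, "Decision trees for mining data streams based on the McDiarmid's bound", IEEE Trans. Knowledge and Data Engineering, vol. 25, no. 6, pp. 1272-1279, 2013.

[15] X. Shi, "A nondegenerate Vuong test", Quantitative Economics, vol. 6, no. 1, pp. 85-121, 2015.

[16] A. Sood, "Powerful rank verification for multivariate Gaussian data with any covariance structure", arXiv:2503.01065, 2025.

[17] C. Stein, *Approximate Computation of Expectations*, Institute of Mathematical Statistics, 1986.

[18] Q.H. Vuong, "Likelihood ratio tests for model selection and non-nested hypotheses", Econometrica, vol. 57, no. 2, pp. 307-333, 1989.

[19] "Inferring the winner among dependent binomials", arXiv:2612.20565, 2026.
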